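# Testing for time-varying preferential attachment from one snapshot: the detection boundary for any number of change points

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether the parameter of a preferential attachment graph has changed over time, using only the unlabelled graph after $T$ steps. The densities of the four rooted trees on four vertices are shown to satisfy a quadratic inequality, with equality exactly when the parameter is constant. We obtain a rate-optimal test against arbitrary time variation. For at most $K$ change points, with jumps at least $\delta$ and spacing at least $\ell$, we prove that the minimax detection boundary is
$$\delta(\ell/T)^K+\delta^2(\ell/T)^\kappa\asymp T^{-1/2}.$$
Here $\kappa=3$ for trees, and $\kappa=1$ if there are edge-steps or several edges per new vertex. For trees with jumps of fixed size, the critical spacing is $T^{1/2}$ for one change point, $T^{3/4}$ for two, and $T^{5/6}$ for three or more, even if their number is unrestricted. In every other case it is $T^{1/2}$.

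## 1 Introduction

Citation, communication and social networks are built over long periods, and the rule that builds them need not stay fixed. Preferential attachment (Barabási and Albert, 1999) is the standard model in which to ask whether it did. Zhang, Tian and Pan (2022) let the attachment parameter depend on time in the scheme of Chung and Lu (2006), and gave tests for one or several change points. Their tests use the graph at intermediate times. So do the procedures of Bhamidi, Jin and Nobel (2018), Cirkovic, Wang and Zhang (2022), and Banerjee, Bhamidi and Carmichael (2023).

Often only the final graph is available. To our knowledge, the detection thresholds known in this setting concern a single change point. Bet, Bogerd, Castro and van der Hofstad (2026) detected a change made $T^{x}$ steps before the end when $x>1/2$, and conjectured that this is impossible for $x<1/2$. After progress by Kaddouri, Naulet and Gassiat (2024), the conjecture was proved by Du, Gong and Xu (2025).

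With several change points, a later change can cancel the trace of an earlier one. It is then unclear whether any finite set of statistics detects all changes, or whether detection at a polynomial rate is possible. We show that both are true and find the exact rates.

### 1.1 The model and motivation

Fix an integer $m\ge1$ and $p\in(0,1]$. The graph $G_0$ is one vertex carrying $m$ half-edges. A *choice* at time $t$ selects a vertex $x$ of $G_{t-1}$ with probability proportional to $d(x)+a_t$, where $d$ is the degree. Independently at each time, one of two steps is taken.

- **Vertex-step** (probability $p$): make $m$ independent choices and join a new vertex to the results.
- **Edge-step** (probability $1-p$): make two independent choices and join the results.

Loops and multiple edges are allowed. For $m=1$ this is the model of Zhang, Tian and Pan with the step schedule of Chung and Lu. We call $m=p=1$ the *tree case*. Put $\kappa=3$ in the tree case and $\kappa=1$ otherwise.

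**Assumption 1.** Only the isomorphism class of $G_T$ is observed. The numbers $m$ and $T$ are known.

**Assumption 2.** The numbers $b_t=m+a_t$ lie in a known interval $\mathcal B=[b_-,b_+]$, where $0<b_-<b_+$.

We identify $(b_t)$ with the *profile* $b(u)=b_{\lceil Tu\rceil}$, $0<u\le1$. The null hypothesis is that $b$ is an unknown constant. The *risk* of a test against a class $\mathcal A$ is its largest rejection probability under the null plus its largest acceptance probability over $\mathcal A$. Guessing has risk one. Our tests do not use $p$, and our lower bounds hold even if $p$ is known.

Positive constants $c,C$ may depend on $m,p,\mathcal B$ and other quantities declared fixed, but never on $T$ or the profile.

### 1.2 Organization of the paper

Section 2 characterizes constant profiles and treats arbitrary time variation. Section 3 gives the boundary for multiple change points. Section 4 contains examples. All proofs are in the Appendix.

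## 2 Main results

### 2.1 Four counts characterize a constant parameter

A *pattern* $F$ is a finite tree with a prescribed degree at each vertex. Let $N(F)$ be the number of vertex sets of $G_T$ that induce a copy of $F$ and whose degrees in $G_T$ are the prescribed ones.

**Lemma 1.** For each fixed pattern $F$ there is an explicit functional $\mu(F)$ of the measurable profile $b:(0,1]\to\mathcal B$ such that
$$\mathbb E\,|N(F)-T\mu(F)|\le C\sqrt T .$$

For a constant parameter, the convergence of such frequencies goes back to Berger, Borgs, Chayes and Saberi (2014). Lemma 1 requires no regularity of $b$.

We regard a rooted tree as a pattern by prescribing degree $m+r$ at a vertex with $r$ children. There are four rooted trees on four vertices:

- $\mathsf P$: a path rooted at one end;
- $\mathsf Y$: a root whose only child has two children;
- $\mathsf L$: a root with two children, one of which has a child;
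- $\mathsf S$: a root with three children.

**Theorem 1.** For all $m$, $p$ and measurable $b$,
$$\big(\mu(\mathsf L)+\mu(\mathsf Y)\big)^2\le4\mu(\mathsf P)\big(2\mu(\mathsf S)+\mu(\mathsf L)-\mu(\mathsf Y)\big).$$
Equality holds if and only if $b$ is constant almost everywhere.

Thus no combination of changes can imitate a constant parameter on these four densities. This is an analogue, for growing networks, of the theorem of Chung, Graham and Wilson (1989) that edge and four-cycle counts force quasi-randomness.

### 2.2 Testing against arbitrary time variation

For a candidate constant $z$, define
$$\hat Q(z)=4(1+z)^2N(\mathsf P)-z(2+3z)N(\mathsf Y)-z(2+z)N(\mathsf L)+2z^2N(\mathsf S).$$

A *probe* is a rooted tree on three vertices, regarded as a pattern, with the prescribed degree of its root raised by one. Type 1 is the path rooted at an end, and type 2 is the root with two children. The pattern $\mathsf D_{ij}$ consists of two probes of types $i$ and $j$. If $m=1$, their roots are adjacent. If $m\ge2$, both roots are instead adjacent to one further vertex of prescribed degree $m$. Define
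$$\hat R(z)=(z+2)^2N(\mathsf D_{11})-z(z+2)N(\mathsf D_{12})+z^2N(\mathsf D_{22}),$$
$$W=\min_{z\in\mathcal B}\big\{|\hat Q(z)|+|\hat R(z)|\big\}.$$

For fixed $\varepsilon\in(0,1)$, we measure the variation of $b$ after time $\varepsilon T$ by
$$\Delta_\varepsilon(b)=\begin{cases}\displaystyle\min_{z\in\mathcal B}\int_\varepsilon^1\Big(\int_u^1\frac{b(s)-z}{1+b(s)}\,ds\Big)^2du&\text{in the tree case},\\[3mm]\displaystyle\min_{z\in\mathcal B}\int_\varepsilon^1(b(u)-z)^2\,du&\text{otherwise.}\end{cases}$$

**Theorem 2.** Let $\mathcal A$ consist of all sequences with $\Delta_\varepsilon(b)\ge\rho_T$.

(a) Suppose $\sqrt T\rho_T\to\infty$. If $\omega_T\to\infty$ and $\omega_T=o(\sqrt T\rho_T)$, then the test that rejects when $W>\omega_T\sqrt T$ has risk tending to zero.

(b) Suppose $\sqrt T\rho_T\to0$. Then the smallest risk of any test tends to one. Outside the tree case, this remains true if all of $G_0,\dots,G_T$ is observed.

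Outside the tree case, one unlabelled snapshot therefore has the same minimax rate for this problem as the complete history. The reason is that two choices made in one step share the value $b_t$, so their joint behaviour reveals $(b_t-z)^2$. A tree has no such pairs.

## 3 Extensions with change points

### 3.1 The alternatives and the statistic

Fix $\varepsilon\in(0,1)$ and $K\in\{1,2,\dots\}\cup\{\infty\}$. Call $\tau$ a change point if $b_{\tau+1}\ne b_\tau$. Let $\mathcal A_\varepsilon(K,\ell,\delta)$ be the class of sequences whose change points $\tau_1<\dots<\tau_k$ satisfy
$$1\le k\le K,\qquad\tau_1\ge\varepsilon T,\qquad\tau_{i+1}-\tau_i\ge\ell,\qquad|b_{\tau_i+1}-b_{\tau_i}|\ge\delta\quad(1\le i\le k),$$
where $\tau_{k+1}=T$. Both $\ell$ and $\delta$ may depend on $T$.

For finite $K$ we use some further counts. Let $\mathsf P_k$ be the path with $k$ edges, rooted at an end. For $i\ge1$ and $j\ge0$, obtain $\mathsf Y_{i,j}$ from $\mathsf P_{i+j}$ by attaching a leaf to the vertex at depth $i-1$. Define recursively
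$$\hat X_{i,0}=N(\mathsf Y_{i,0}),\qquad2\hat X_{i,j}=N(\mathsf Y_{i,j})-\sum_{l=1}^j\hat X_{i+l,j-l}\quad(j\ge1).$$
Put $\hat J_j(z)=(1+z)N(\mathsf P_{j+2})-z\hat X_{1,j}$ and
$$W_K=\min_{z\in\mathcal B}\Big\{|\hat Q(z)|+|\hat R(z)|+\sum_{j=0}^K|\hat J_j(z)|\Big\},\qquad W_\infty=W.$$

### 3.2 Multiple change points

**Theorem 3.** Let $\ell=o(T)$ and
$$\rho_T=\delta(\ell/T)^K+\delta^2(\ell/T)^\kappa,$$
where the first term is omitted if $K=\infty$.

(a) Suppose $\sqrt T\rho_T\to\infty$, and take $\omega_T$ as in Theorem 2. Then the test that rejects when $W_K>\omega_T\sqrt T$ has risk tending to zero against $\mathcal A_\varepsilon(K,\ell,\delta)$.

(b) There is $\delta_0=\delta_0(m,p,\mathcal B)>0$ with the following property. Suppose $\delta\le\delta_0$ and $\sqrt T\rho_T\to0$. If $K=\infty$, suppose also that $\ell\le T^{1-\eta}$ for a fixed $\eta>0$. Then the smallest risk of any test against $\mathcal A_\varepsilon(K,\ell,\delta)$ tends to one.

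For $K=p=1$ and fixed $\delta$, this is a minimax form of the $\sqrt T$ threshold of Bet et al. and of Du, Gong and Xu. Their version of the model updates degrees between the $m$ choices of a step.

The proof of (b) reveals the early history, as in Kaddouri, Naulet and Gassiat. It uses a copying representation and small components of late steps, as in Du, Gong and Xu. Their comparison changes one step at a time, so it cannot exploit cancellation between changes. Our additional device is to place the change points by a random clock. The likelihood ratio then factorizes exactly over components, and the cancellation can be computed.

The boundaries are sharp in order. We do not determine their constants, and changes confined to the first $o(T)$ steps are not covered.

## 4 Examples

For $\delta=\delta_0T^{-s}$, Theorem 3 gives the following exponents $x$ for the critical spacing $\ell=T^x$.

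| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $5\le K\le\infty$ |
|---|---|---|---|---|---|
| tree case, $s=0$ | 1/2 | 3/4 | 5/6 | 5/6 | 5/6 |
| other cases, $s=0$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| tree case, $s=1/8$ | 5/8 | 13/16 | 7/8 | 29/32 | 11/12 |
| other cases, $s=1/8$ | 5/8 | 3/4 | 3/4 | 3/4 | 3/4 |

Each additional change point can cancel one more moment of the perturbation. The exponents stop increasing because the quadratic effect cannot be cancelled.

As a second example, let $b_t$ alternate between two fixed values every $\ell=o(T)$ steps. In the tree case $\Delta_\varepsilon\ge c(\ell/T)^2$, so $W$ detects the alternation when $\ell\gg T^{3/4}$. In every other case $\Delta_\varepsilon\ge c$, and $W$ detects it even when $\ell=1$.

## Appendix: The proofs of the theorems

Let $y_t$ indicate a vertex-step, and let $\nu_t$ be the number of choices at time $t$. Put $\nu=\mathbb E\nu_t=pm+2(1-p)$ and $e_t=\nu_1+\dots+\nu_t$. Let $v_t$ be the number of vertices of $G_t$.

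A vertex that has been chosen $r$ times has degree $m+r$. A choice at time $t$ selects it with probability $(r+b_t)/S_t$, where $S_t=e_{t-1}+b_tv_{t-1}$. With $\bar S_t=t(\nu+pb_t)$, we have
$$S_t\ge ct,\qquad\mathbb E(S_t-\bar S_t)^2\le Ct.\tag{1}$$

A choice can be generated by the *copying rule*. With probability $e_{t-1}/S_t$, repeat the result of a uniform choice among those made before time $t$. Otherwise take a uniform vertex of $G_{t-1}$. Given $y=(y_t)$, the instructions for different choices are independent.

### A.1 The proof of the approximation of the counts

**Proof of Lemma 1.** We count embeddings of $F$, and divide at the end by its number of automorphisms as a pattern. Since $F$ is connected and its prescribed degrees are bounded, each vertex of $G_T$ lies in boundedly many embeddings. In particular, embeddings through the initial vertex may be ignored.

*Step 1: concentration given $y$.* Changing one instruction moves that choice, and all choices that copy it directly or indirectly, from one vertex $x$ to one vertex $x'$. Embeddings avoiding $x$ and $x'$ are unaffected. This is the bounded-difference argument of Bollobás, Riordan, Spencer and Tusnády (2001). The Efron–Stein inequality gives $\operatorname{Var}(N(F)\mid y)\le CT$.

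*Step 2: histories.* A *hit* is a choice that selects a vertex of the embedded pattern. A step is *relevant* if it creates such a vertex or makes a hit. The *history* of an embedding lists its relevant steps in order. For each, it records the kind of step, the vertex of $F$ created if any, and which choices hit which vertices. Finitely many histories are possible.

Fix a history with $k$ steps and times $\mathbf t=(t_1<\dots<t_k)$. Let $j(t)$ be the number of hits at time $t$. Let $s_t$ be the sum of the weights $r+b_t$ of the pattern vertices present just before step $t$. This quantity is bounded and is determined by the history and $\mathbf t$. Given $y$, the history occurs at these times with probability
$$I(\mathbf t)\prod_{\rm hits}\frac{r+b_t}{S_t}\prod_{t_1<t\le T}\Big(1-\frac{s_t}{S_t}\Big)^{\nu_t-j(t)},\tag{2}$$
where $I(\mathbf t)$ indicates that the $k$ steps have the prescribed kinds.

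For each hit, join its step to the step that created its target. The resulting multigraph on the relevant steps is connected. Hence the number of hits is $k-1+\iota$ for some $\iota\ge0$. Contracting the first $i-1$ steps shows that $\sum_{l\ge i}j(t_l)\ge k-i+1$ for $i\ge2$. Also $j(t_1)=0$. Summation by parts in the exponents now gives
$$\prod_it_i^{-j(t_i)}\le t_1^{-\iota}\,\Pi(\mathbf t),\qquad\text{where }\Pi(\mathbf t)=\prod_{i\ge2}t_i^{-1}.$$
Moreover,
$$\sum_{\mathbf t}t_1^{-1/2}\Pi(\mathbf t)\le\sum_{t\le T}t^{-1/2}\log^{k-1}(T/t)\le C\sqrt T.\tag{3}$$
So histories with $\iota\ge1$ contribute $O(\sqrt T)$. Call the others *proper*.

*Step 3: averaging over $y$.* For a proper history put
$$\bar w(\mathbf t)=\prod_{\rm hits}\frac{r+b_t}{\bar S_t}\,\exp\Big(-\nu\sum_{t>t_1}\frac{s_t}{\bar S_t}\Big)\le C\Pi(\mathbf t).$$
On $\{I(\mathbf t)=1\}$, the last product in (2) differs from $\exp(-\sum_{t>t_1}\nu_ts_t/S_t)$ by $O(1/t_1)$. By (1) and the independence of the $\nu_t$, both
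$$\sum_{t>t_1}\nu_ts_t\big(S_t^{-1}-\bar S_t^{-1}\big)\qquad\text{and}\qquad\sum_{t>t_1}(\nu_t-\nu)s_t/\bar S_t$$
have $L^1$ norm $O(t_1^{-1/2})$. The same bound holds for the relative error in each hit factor. Thus (2) is within $Ct_1^{-1/2}\Pi(\mathbf t)$ of $I(\mathbf t)\bar w(\mathbf t)$ in $L^1$. By (3), these errors sum to $O(\sqrt T)$.

Changing $y_t$ alters $\sum_{\mathbf t}I(\mathbf t)\bar w(\mathbf t)$ by at most
$$C\sum_{\mathbf t\ni t}\Pi(\mathbf t)\le C(1+\log(T/t))^{k-1}.$$
By the Efron–Stein inequality, this sum has variance $O(T)$. It remains to compute its mean.

*Step 4: the integral.* Define
$$\beta(u)=\frac1{u(\nu+pb(u))},\qquad A(u)=e^{-\nu\int_u^1b\beta},\qquad B(u)=e^{-\nu\int_u^1\beta}.$$
In the time scale $u=t/T$, the exponential in $\bar w$ splits into a factor $A(u)$ for each creation and a factor $B(u)$ for each hit. Averaging $I$ and summing over the positions of the hits within a step gives these weights.

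| Step at time $u$ | Weight |
|---|---|
| creates a pattern vertex and makes $j$ hits | $p\,\frac{m!}{(m-j)!}\,A\,(B\beta)^j\,du$ |
| creates no pattern vertex and makes one hit (either kind of step) | $\nu B\beta\,du=dB$ |
| edge-step with two hits | $2(1-p)(B\beta)^2\,du$ |

Any other relevant step would create a cycle in the multigraph of Step 2.

For each proper history, grouped as in the table, multiply these weights and a factor $r+b(u)$ for each hit. Integrate over $0<u_1<\dots<u_k\le1$. Define $\mu(F)$ as the sum of these integrals divided by the number of automorphisms.

Each integrand is at most $C\prod_{i\ge2}u_i^{-1}$. The region where $u_1\le1/T$, or where two times are within $1/T$, therefore contributes $O(T^{-1}\log^kT)$. On each remaining grid cell, $T$ times the integral equals the corresponding term of the mean up to a factor $1+O(1/t_1)$. By (3), the lemma follows. ∎

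For a statistic $\hat X$ that is linear in the counts, write $X$ for the same expression with $\mu$ in place of $N$. Lemma 1 gives
$$\mathbb E\sup_{z\in\mathcal B}|\hat X(z)-TX(z)|\le C\sqrt T\qquad\text{for }X=Q,R,J_j.\tag{4}$$

### A.2 The proofs about arbitrary time variation

Let $d\sigma=pmAB\beta\,du$, and put
$$\Phi_0(u)=p\int_0^uA(s)\,ds,\qquad\Phi_j(u)=\int_0^u\Phi_{j-1}b\,d\sigma,$$
$$h=b-z,\qquad H(u)=\int_u^1h\,d\sigma.$$
The functions $A,B,\Phi_j$ are increasing and bounded. On any fixed interval $[\varepsilon,1]$, they, $\beta$ and the density $\sigma'$ are bounded above and below by positive constants. Since $d(AB)=\nu(1+b)AB\beta\,du\ge d\sigma$, we have
$$\sigma((0,u])\le A(u)B(u),\qquad A\,dB=\frac{\nu}{pm}\,d\sigma.\tag{5}$$
Write
$$[f_1,\dots,f_k]=\int_{u_1<\dots<u_k}\Phi_0(u_1)\prod_if_i(u_i)\,\sigma(du_i).$$

Consider a copy of a rooted tree. A leaf has degree $m$ and has never been chosen, so the edge to its parent was made at its birth. By induction from the leaves, the same holds for every non-root vertex, and there are no other hits. Hence the density of a rooted tree is a sum of brackets over its birth orders, taken up to automorphism. A birth has entry $r+b$ if the parent already has $r$ children.

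**Proof of Theorem 1.** The rule just stated gives
$$\mu(\mathsf P)=[b,b,b],\qquad\mu(\mathsf Y)=[b,b,1+b],$$
$$\mu(\mathsf L)=[b,b,1+b]+2[b,1+b,b],\qquad\mu(\mathsf S)=[b,1+b,2+b].$$
For real $x,x',z$, expansion shows that
$$\begin{aligned}&4(1+z)^2xx'-z(2+3z)x(1+x')-z(2+z)(x+2x'+3xx')\\&\qquad+2z^2(1+x)(2+x')=4(x-z)(x'-z).\end{aligned}$$
Take $x=b(u_2)$ and $x'=b(u_3)$. For every real $z$ we obtain
$$Q(z)=4[b,h,h]=2\int_0^1\Phi_0\,b\,H^2\,d\sigma.\tag{6}$$
So $Q$ is a nonnegative quadratic with positive leading coefficient. It has a real zero exactly when $b$ is constant almost everywhere. From the definition of $Q$, one quarter of its discriminant is the left side minus the right side of the claimed inequality. ∎

**Lemma 2.** If $b\equiv z$, then $Q(z)=R(z)=0$. For every profile and every $z\in\mathcal B$,
$$Q(z)+|R(z)|\ge c\,\Delta_\varepsilon(b).$$

**Proof.** *Step 1: one probe.* Three hits fall on a probe. Two come from the births of its non-root vertices, and one *extra* hit falls on its root. Let their times be $u_1<u_2<u_3$. In this proof, abbreviate $b(u_i)$ and $h(u_i)$ to $b_i$ and $h_i$.

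For type 2, the hit factors multiply to $b_1(1+b_2)(2+b_3)$. For type 1, they multiply to $b_1(1+b_2)b_3$ if the extra hit is first or second, and to $b_1b_2(1+b_3)$ if it is third. Take $z+2$ times type 1 minus $z$ times type 2. When the extra hit is in position $i$, the result is $k_i$, where
$$k_1=k_2=2b_1(1+b_2)h_3,\qquad k_3=b_1b_2h_3+b_1(2+b_3)h_2.$$
Fix the time $u$ of the extra hit, and integrate out the three births. This gives
$$\begin{aligned}q(u)={}&\Phi_2(u)h(u)+2\Phi_0(u)b(u)\int_u^1(1+b)H\,d\sigma+2\Phi_1(u)(1+b(u))H(u)\\&+(2+b(u))\int_0^u\Phi_0\,b\,\big(H-H(u)\big)\,d\sigma.\end{aligned}$$
Since $\Phi_0$ is increasing,
$$|q(u)-\Phi_2(u)h(u)|\le C|H(u)|+C\int_0^1\Phi_0|H|\,d\sigma.$$
By (6) and the Cauchy–Schwarz inequality,
$$\int_\varepsilon^1h^2\,du\le C\int_\varepsilon^1q^2\,du+CQ(z).\tag{7}$$

*Step 2: two probes.* The statistic $2\hat R(z)$ counts ordered pairs of joined probes, each probe having coefficient $z+2$ or $-z$ according to its type.

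If $m\ge2$, both extra hits come from the birth of the middle vertex. The other times in the two probes interleave freely, so
$$R(z)=p\binom m2\int_0^1A\,(B\beta q)^2\,du.\tag{8}$$

If $m=1$, the joining edge comes either from an edge-step or from the birth of one root. In the second case it is the extra hit of the other root. The newborn root receives its own extra hit from a step of weight $dB$. Hence
$$R(z)=(1-p)\int_0^1(B\beta q)^2\,du+\int_0^1q\tilde q\,d\sigma,\tag{9}$$
where
$$\tilde q(u)=\sum_{i=1}^3\int_{u<u_1<u_2<u_3}k_i\,dB(u_i)\prod_{l\ne i}\sigma(du_l).$$

If $b\equiv z$, then $H=q=0$, which proves the first assertion.

In the tree case $A(u)B(u)=u$ and $d\sigma=du/(1+b)$, so (6) proves the second assertion. For $m\ge2$ it follows from (7) and (8).

*Step 3: the case $m=1$, $p<1$.* We claim that
$$|\tilde q(u)|\le C\int_u^1|H|\,d\sigma.\tag{10}$$
In $k_1$, $k_2$ and the second term of $k_3$, the factor $h$ is integrated against $\sigma$. This integration produces values of $H$ at the neighbouring times. Each resulting term is bounded by a constant times
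$$\int_u^1|H|\,d\sigma\qquad\text{or}\qquad\int_u^1|H(s)|\,\sigma((0,s])\,dB(s).$$
By (5), both are bounded as in (10).

For the first term of $k_3$, put $\Psi(s)=\frac12(\int_u^sb\,d\sigma)^2$. Since $\Psi(u)=H(1)=0$, integration by parts shows that this term equals
$$\int_u^1\Psi h\,dB=\frac\nu{pm}\int_u^1H\,d(\Psi/A).$$
By (5), $d\Psi/A\le C\,d\sigma$ and $\Psi\,dA/A^2\le CB^2\,dA\le C\,d\sigma$. This proves (10).

Since $A(u/2)\ge cA(u)$, we have $u^2\sigma'(u)\le CuA(u)\le C\Phi_0(u)$. Hardy's inequality $\int_0^1(\int_u^1f)^2du\le4\int_0^1u^2f^2du$, applied to $f=|H|\sigma'$, then gives
$$\int_0^1\tilde q^2\,du\le C\int_0^1\Phi_0H^2\,d\sigma\le CQ(z).$$
The last term of (9) is thus at most $\frac{1-p}2\int(B\beta q)^2du+CQ(z)$ in absolute value. It follows that $\int_\varepsilon^1q^2du\le C(|R(z)|+Q(z))$, and (7) completes the proof. ∎

**Proof of Theorem 2(a).** By (4) and Lemma 2, $\mathbb EW\le C\sqrt T$ under the null. Under each alternative, $W$ is at least $cT\rho_T$ minus a nonnegative variable with mean at most $C\sqrt T$. Markov's inequality bounds both errors uniformly. ∎

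### A.3 The proof of detection of change points

Write $\lambda=\ell/T$.

**Lemma 3.** If $b\equiv z$, then $J_j(z)=0$ for all $j$. Suppose that $b\in\mathcal A_\varepsilon(K,\ell,\delta)$, that $\lambda\to0$, and that $\varepsilon'\in(0,\varepsilon)$ is fixed. Then for large $T$,
$$\Delta_{\varepsilon'}(b)\ge c\delta^2\lambda^\kappa.$$
If $K$ is finite, then also $\max_{j\le K}|J_j(z)|\ge c\delta\lambda^K$ for every $z\in\mathcal B$.

**Proof.** For any $z$, one side of $\tau_1/T$ contains an interval of length $\lambda$ in $[\varepsilon',1]$ on which $b-z$ is constant and has modulus at least $\delta/2$. Outside the tree case, this gives the bound on $\Delta_{\varepsilon'}$. In the tree case, the inner integral defining $\Delta_{\varepsilon'}$ is affine on this interval, with slope at least $c\delta$ in modulus. Its square therefore integrates to at least $c\delta^2\lambda^3$.

Let $x_{i,j}$ be the bracket with $i$ entries $b$, then one entry $1+b$, then $j$ entries $b$. Summing over the birth position of the extra leaf gives
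$$\mu(\mathsf Y_{i,0})=x_{i,0},\qquad\mu(\mathsf Y_{i,j})=2x_{i,j}+\sum_{l=1}^jx_{i+l,j-l}\quad(j\ge1).$$
Hence $X_{i,j}=x_{i,j}$. With $Z(u)=\int_u^1b\,d\sigma$, we get
$$J_j(z)=[b,h,b,\dots,b]=\frac1{j!}\int_0^1\Phi_1Z^jh\,d\sigma,$$
which vanishes if $b\equiv z$.

Put $J^*=\max_{j\le K}|J_j(z)|$. For any $E\subseteq\{1,\dots,k\}$, the function
$$f=\pm\prod_{i\in E}\big(Z-Z(\tau_i/T)\big)$$
is a polynomial in $Z$ of degree at most $K$ with bounded coefficients. Thus $|\int\Phi_1fh\,d\sigma|\le CJ^*$. Let $h^{(0)},\dots,h^{(k)}$ be the successive values of $h$.

First choose $E$ and the sign so that $fh\ge0$ everywhere. Restricting the integral to $[\varepsilon/4,\varepsilon/2]$ gives $|h^{(0)}|\le CJ^*$.

Next choose $E\subseteq\{2,\dots,k\}$ and the sign so that $fh\ge0$ after $\tau_1/T$. On the middle half of $(\tau_1/T,\tau_2/T)$ we have $|f|\ge c\lambda^{K-1}$. Therefore
$$c\lambda^K|h^{(1)}|\le CJ^*+C|h^{(0)}|\le CJ^*.$$
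Since $\delta\le|h^{(0)}|+|h^{(1)}|$, the result follows. ∎

**Proof of Theorem 3(a).** Consider $W_K$ with each count replaced by its density. By Lemmas 2 and 3, with $\varepsilon'=\varepsilon/2$, this quantity vanishes under the null and is at least $c\rho_T$ on $\mathcal A_\varepsilon(K,\ell,\delta)$. Apply (4) and Markov's inequality. ∎

### A.4 The proofs of the lower bounds

Let $M=1$ in the tree case and $M=\max(m,2)$ otherwise.

**Lemma 4.** Fix $\theta_0\in(0,1)$ and a finite $K$. Let $g$ vanish outside $[1-w,1]$ and satisfy $|g|\le\zeta\le\min(\theta_0,1-\theta_0)$. Suppose that $\int_0^1u^jg(u)\,du=0$ for $0\le j\le K-2$.

Let $V_1<\dots<V_k$ be uniform order statistics on $[0,1]$. Given these, let $\xi_{ij}$, for $i\le k$ and $j\le M$, be independent Bernoulli variables with means $\theta_0+g(V_i)$. Then the chi-square divergence of the law of $(\xi_{ij})$ from its law for $g=0$ satisfies
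$$\chi_k^2\le C_1^k\,(\zeta w^K+\zeta^2w^\kappa)^2,$$
where $C_1$ depends only on $\theta_0$, $M$ and $K$.

**Proof.** The likelihood ratio is
$$\mathbb E_V\prod_{i,j}\Big(1+g(V_i)\frac{\xi_{ij}-\theta_0}{\theta_0(1-\theta_0)}\Big).$$
Expanding the product and using orthogonality gives
$$\chi_k^2=\sum_{E\ne\emptyset}\frac{g_E^2}{(\theta_0(1-\theta_0))^{|E|}},\qquad g_E=\mathbb E\prod_{(i,j)\in E}g(V_i).$$
It suffices to show that $|g_E|\le Ck^{K+2}(\zeta w^K+\zeta^2w^\kappa)$.

Suppose $|E|=1$. The density of $V_i$ is $k$ times a binomial probability with $k-1$ trials. Its derivative of order $K-1$ is bounded by $k(2k)^{K-1}$. Taylor's formula and the vanishing moments give $|g_E|\le Ck^K\zeta w^K$.

Suppose $|E|\ge2$. The product vanishes unless some point lies in $[1-w,1]$, so $|g_E|\le k\zeta^2w$. This suffices if $\kappa=1$ or $K=1$.

There remains the tree case with $K\ge2$. Here $M=1$, so the points indexed by $E$ are distinct. If $|E|\ge3$, three points must lie in $[1-w,1]$, and $|g_E|\le k^3\zeta^2w^3$.

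If $|E|=2$, the joint density $f(u,u')$ of the two points is $k(k-1)$ times a trinomial probability. Its partial derivatives on $\{u\le u'\}$ are bounded by $k^3$. Also
$$\int_{u<u'}g(u)g(u')\,du\,du'=\tfrac12\Big(\int g\Big)^2=0.$$
We may therefore replace $f$ by $f-f(1,1)$, which gives $|g_E|\le Ck^3\zeta^2w^3$. ∎

**Proof of Theorem 3(b).** If $K=\infty$, restrict to a fixed finite $K>1/(2\eta)$. This preserves $\sqrt T\rho_T\to0$. Replacing $\ell$ by $\max(\ell,\lceil\log T\rceil)$ also preserves this condition and shrinks the class. So assume that $K$ is finite and $\ell\to\infty$.

Fix a small $\gamma<\min(1/2,1-\varepsilon)$. Call the last $n=\lfloor\gamma T\rfloor$ steps the *window*. Unless marked otherwise, constants below do not depend on $\gamma$.

*Step 1: the prior.* Put $\theta(b)=\nu/(\nu+pb)$. Let $b^*$ be the midpoint of $\mathcal B$, and set $\theta_0=\theta(b^*)$ and $\zeta=\delta\max_{\mathcal B}|\theta'|$. Choose $\delta_0$ so that $\theta_0\pm\zeta\in\theta(\mathcal B)$ whenever $\delta\le\delta_0$.

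The function $x\mapsto\operatorname{sgn}\sin(K\arccos x)$ alternates in sign on $K$ subintervals of $[-1,1]$. It is orthogonal to every polynomial $f$ of degree at most $K-2$. Indeed, $f(\cos\phi)\sin\phi$ is a sine polynomial of degree less than $K$, whereas $\operatorname{sgn}\sin K\phi$ has only frequencies divisible by $K$.

Transfer this function affinely to $[1-w,1]$ and multiply it by $\zeta$ to obtain $g$. Take $w=C\ell/n=o(1)$, with $C$ such that each subinterval has length at least $2\ell/n$.

Let $U_1,\dots,U_n$ be independent uniform variables, with order statistics $U_{(i)}$. Set $b_t=b^*$ before the window, and
$$\theta(b_{T-n+i})=\theta_0+g(U_{(i)}),\qquad1\le i\le n.$$
With probability tending to one, each subinterval contains at least $\ell$ points. The sequence then belongs to $\mathcal A_\varepsilon(K,\ell,\delta)$. It suffices to bound the total variation distance between the resulting mixture law of the snapshot and its law under $b\equiv b^*$.

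*Step 2: deterministic copying probabilities.* Within the window, replace the copying probability $e_{t-1}/S_t$ by $\theta(b_t)$. The mean square of their difference is $O(1/T)$, and $\theta(b_t)$ is bounded away from 0 and 1. By the chain rule, the relative entropy of the original process with respect to the modified one is at most $C\gamma$, uniformly in $b$. By Pinsker's inequality, the replacement costs at most $C\sqrt\gamma$ in total variation. We make it under both hypotheses.

The history before the window has the same law under both hypotheses, and we condition on it. Call its vertices and choices *old*. There are at least $T/2$ old choices. With probability tending to one there are at least $pT/4$ old vertices, which we assume from now on.

*Step 3: a construction of the window.* Give the steps labels in $[n]=\{1,\dots,n\}$, to be executed in increasing order of $U_i$. Assign their kinds independently. Given $U$, assign to label $i$ independent Bernoulli marks $\xi_{i1},\dots,\xi_{iM}$ with mean $\theta_0+g(U_i)$. Under the null, use $g=0$.

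For each $(i,j)\in[n]\times[M]$, draw two lists independently of everything else.

- The *vertex list* consists of independent uniform items from $\{\text{old vertices}\}\sqcup[n]$.
- The *choice list* consists of independent uniform items from $\{\text{old choices}\}\sqcup([n]\times[M])$.

Each list stops at its first old item.

The $j$th choice of step $i$ reads its choice list if $\xi_{ij}=1$, and its vertex list otherwise. It uses the first item that exists at that moment. Old items always exist. Item $i'$ exists if $U_{i'}<U_i$ and $i'$ is a vertex-step. Item $(i',j')$ exists if $U_{i'}<U_i$ and step $i'$ makes at least $j'$ choices. This is rejection sampling, so it realizes the modified copying rule exactly.

Let $\Gamma$ be the graph on $[n]$ that joins each label to all labels in its lists. Given the lists and kinds, the isomorphism class of $G_T$ is determined by the marks and by the order of the $U_i$ *within each component* of $\Gamma$. Reveal all these data.

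The lists and kinds have the same law under both hypotheses. Given them, the data in different components are independent. In a component of size $k$, the order is uniform and independent of the marks read in that order. Those marks have the law in Lemma 4.

Relative entropy is additive over independent components and is at most the chi-square divergence. So the relative entropy between the two laws of the revealed data is at most
$$n\,(\zeta w^K+\zeta^2w^\kappa)^2\;\mathbb E\,C_1^{|\mathcal C|},\tag{11}$$
where $\mathcal C$ is the component of label 1.

*Step 4: the components are small.* The number of non-old items in the lists of one label is a sum of $2M$ independent geometric variables, each with mean at most $C\gamma$. Its $d$th factorial moment is at most $d!(C\gamma)^d$. The labels of these items are independent and uniform. Hence the lists contain $d$ specified labels with probability at most $d!(C\gamma/n)^d$.

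If $|\mathcal C|\ge k\ge2$, then $\Gamma$ contains a tree on $k$ labels that includes label 1. There are $(k-2)!/\prod(d_i-1)!$ trees on these labels with degrees $(d_i)$. There are at most $4^k$ degree sequences, and each satisfies $\prod d_i\le2^k$. Thus
$$\sum_{\rm trees}\prod_id_i!\le(k-2)!\,8^k.$$
Orient each edge away from a label whose lists contain the other endpoint. A union bound over label sets, trees and orientations gives
$$\mathbb P(|\mathcal C|\ge k)\le\binom{n-1}{k-1}2^{k-1}\Big(\frac{C\gamma}n\Big)^{k-1}(k-2)!\,8^k\le(C_2\gamma)^{k-1}.$$
For $\gamma<1/(2C_1C_2)$, the expectation in (11) is bounded. Then (11) is at most $C_\gamma T\rho_T^2$, which tends to zero.

By Pinsker's inequality and Step 2, the total variation distance between the two original snapshot laws has limit superior at most $C\sqrt\gamma$. The smallest risk therefore has limit inferior at least $1-C\sqrt\gamma$. Let $\gamma\to0$. ∎

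**Proof of Theorem 2(b).** Fix $\varepsilon_1\in(\varepsilon,1)$, and choose $\ell$ with $\rho_T\ll(\ell/T)^\kappa\ll T^{-1/2}$. By Lemma 3, $\mathcal A_{\varepsilon_1}(3,\ell,\delta_0)\subseteq\mathcal A$ for large $T$. Theorem 3(b) gives the first assertion.

For the second, we use the standard random-sign prior (Ingster and Suslina, 2003). Choose $\zeta$ with $\rho_T\ll\zeta^2\ll T^{-1/2}$, and let $b_t=b^*\pm\zeta$ with independent fair signs. Outside the tree case, $\Delta_\varepsilon(b)/\zeta^2\to1-\varepsilon$ in probability. So $b\in\mathcal A$ with probability tending to one.

Given the past, the likelihood ratio of one choice under a parameter value $b$ against $b^*$ is
$$\frac{r+b}{r+b^*}\cdot\frac{e_{t-1}+b^*v_{t-1}}{e_{t-1}+bv_{t-1}}.$$
This ratio and its first two derivatives in $b$ are uniformly bounded. After averaging over the sign, the likelihood ratio of a whole step is therefore $1+O(\zeta^2)$. Its conditional chi-square divergence, and hence its relative entropy, is $O(\zeta^4)$. The relative entropy for the complete history is $O(T\zeta^4)=o(1)$, which proves the claim. ∎

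## References

Banerjee, S., Bhamidi, S. and Carmichael, I. (2023). Fluctuation bounds for continuous time branching processes and evolution of growing trees with a change point. *Ann. Appl. Probab.* 33. arXiv:1808.02439.

Barabási, A.-L. and Albert, R. (1999). Emergence of scaling in random networks. *Science* 286, 509–512.

Berger, N., Borgs, C., Chayes, J. T. and Saberi, A. (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42, 1–40.

Bet, G., Bogerd, K., Castro, R. M. and van der Hofstad, R. (2026). Detecting a late changepoint in the preferential attachment model. *Bernoulli* 32, 1853–1879.

Bhamidi, S., Jin, J. and Nobel, A. (2018). Change point detection in network models: preferential attachment and long range dependence. *Ann. Appl. Probab.* 28, 35–78.

Bollobás, B., Riordan, O., Spencer, J. and Tusnády, G. (2001). The degree sequence of a scale-free random graph process. *Random Structures Algorithms* 18, 279–290.

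Chung, F. R. K., Graham, R. L. and Wilson, R. M. (1989). Quasi-random graphs. *Combinatorica* 9, 345–362.

Chung, F. and Lu, L. (2006). *Complex Graphs and Networks*. American Mathematical Society.

Cirkovic, D., Wang, T. and Zhang, X. (2022). Likelihood-based inference for random networks with changepoints. arXiv:2206.01076.

Du, H., Gong, S. and Xu, J. (2025). A proof of the changepoint detection threshold conjecture in preferential attachment models. *Proc. COLT*, PMLR 291, 1559–1563. arXiv:2502.00514.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kaddouri, I., Naulet, Z. and Gassiat, É. (2024). On the impossibility of detecting a late change-point in the preferential attachment random graph model. arXiv:2407.18685.

Zhang, B., Tian, H. and Pan, G. (2022). A new model for preferential attachment scheme with time-varying parameters. arXiv:2204.11760.
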